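# Learning Extensive-Form Correlated Equilibria to Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret dynamics for extensive-form correlated equilibrium (EFCE) have additive guarantees: after $T$ rounds, no deviation gains more than about $1/T$. Such a bound says nothing about decisions whose probability or stakes are exponentially small. We give uncoupled dynamics with a multiplicative guarantee. In every multiplayer general-sum game with perfect recall, after $\mathrm{poly}(\text{size})\cdot\epsilon^{-1}\log^2(2/\epsilon\delta)$ rounds, the weighted distribution of play is within total variation $\delta$ of a distribution under which the expected upside of every trigger deviation is at most $1+\epsilon$ times its expected downside. The result allows the players to tremble with exponentially small probability. It then gives $\epsilon$-optimality conditional on every recommendation, on or off the path of play. Even for $\epsilon=1$, it excludes ex post weakly dominated actions and recovers backward induction exactly. The proof turns multiplicative stability of fixed points into relative accuracy. We also show that, with equally weighted rounds, regret minimization needs exponentially many rounds if deviators can use recommendations they have disobeyed.

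## 1 Introduction

In an *extensive-form correlated equilibrium* [23], a mediator draws a plan for each player and reveals it one move at a time, and no player gains by abandoning the recommendations. Players can reach an EFCE by learning, without knowing one another's payoffs [6, 8]. Anagnostides, Farina, Kroer, Celli and Sandholm [2] improved the rate of convergence from $T^{-1/2}$ to $T^{-3/4}$. Later work reached $O(\log T/T)$ [4], recently for all linear deviations [21].

All these rates are additive, which is a serious restriction in a sequential game. In a tree of depth $H$, an information set may be reached with probability $2^{-H}$. An error of $1/T$ then permits arbitrary behavior there until $T$ is exponential in $H$. The same holds for a decision whose stakes are small compared with the largest payoff.

Much of the theory of sequential games concerns exactly these decisions. Whether a threat is credible depends on what happens after a mistake, and weak dominance is detected only against unlikely play. To settle such questions through an additive bound, one needs exponentially small error. For general games this has been available from centralized algorithms based on the ellipsoid method [15, 17]. This leads to our question.

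> *Can uncoupled learning, in polynomially many rounds, make the error of every deviation small relative to what that deviation puts at stake?*

We show that it can. Up to a logarithm, the dependence on the accuracy matches the bound of [4] for additive error.

### 1.1 Contributions

Fix a trigger deviation. Let $\Delta$ be the change it causes in the deviator's payoff when the mediator's draw and all chance outcomes are held fixed. Write $\Delta^+=\max(\Delta,0)$ and $\Delta^-=\max(-\Delta,0)$. An exact EFCE satisfies $\mathbb E\Delta^+\le\mathbb E\Delta^-$. We call a distribution a *relative $\epsilon$-EFCE* if every trigger deviation satisfies
$$\mathbb E\Delta^+\le(1+\epsilon)\,\mathbb E\Delta^- .\tag{1}$$

Let $\Gamma$ be a game with $n$ players, $N$ nodes, at most $A$ actions per information set, and at most $H$ player moves on any path. Let $\Gamma_\tau$ be the game in which players tremble with probability $\tau\in[0,1/2]$ (Section 2.2), so that $\Gamma_0=\Gamma$. Let $\nu\in(0,1]$ be a lower bound on all nonzero payoff differences, on the chance probability of every leaf, and, if $\tau>0$, on $(\tau/A)^H$. One can take $\log(1/\nu)$ polynomial in the binary description of $(\Gamma,\tau)$.

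**Theorem 1.1.** *For all $\epsilon,\delta\in(0,1]$ there are deterministic uncoupled dynamics for $\Gamma_\tau$ whose weighted distribution of play $\mu$ has either of the following guarantees, according to the choice of parameters.*

*(a) After $O\big(nAH^4N^4\,\epsilon^{-1}\log^2\frac{2N}{\epsilon\delta}\big)$ rounds, every trigger deviation satisfies $\mathbb E_\mu\Delta^+\le(1+\epsilon)\mathbb E_\mu\Delta^-+\delta$.*

*(b) After $O\big(nAH^6N^8\,\epsilon^{-1}\log^2\frac{2N}{\epsilon\delta\nu}\big)$ rounds, conditioning $\mu$ on an explicit event of probability at least $1-\delta$ gives a relative $\epsilon$-EFCE.*

For a fixed game and fixed $\epsilon$, the additive term in (a) is $\exp(-\Omega(\sqrt T))$. Part (b) removes that term, and this has exact consequences.

**Theorem 1.2.** *Let $\tau>0$ and $\epsilon\le1$. Every relative $\epsilon$-EFCE of $\Gamma_\tau$ has the following properties.*

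1. *Every information set is reached with positive probability. Conditional on receiving any recommendation, a player gains at most $\epsilon$ by deviating.*
2. *No ex post weakly dominated action is ever recommended.*
3. *Suppose $\Gamma$ has perfect information and no chance moves, each player's payoffs at distinct leaves differ by at least $g>0$, and $\tau\le g/(8H)$. Then every recommendation is the backward induction action.*

The proof of Theorem 1.1 rests on a general template (Theorem 3.3). We weight the rounds so that no round contributes more than a small fraction of the accumulated probability of any relevant event, however rare. The total weight nevertheless grows exponentially. Optimism remains effective under these weights if the probabilities of rare events are predictable to relative accuracy. This follows from the *multiplicative stability* of trigger fixed points, discovered in [2] and used there to bound additive movement.

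Our dynamics are uncoupled in the sense of [14]. Each player knows the tree and their own payoffs, and observes the mixed strategies played. The weights depend only on the observed strategies, and no messages are exchanged. We assume exact computation within a round, which consists of a log-barrier convex program and some stationary distributions, all of polynomial size. We have not optimized the polynomials.

Finally, we prove an exponential lower bound for counterfactual behavioral regret (Theorem 5.1). It answers negatively the no-regret version of a question of Zhang and Sandholm [25].

### 1.2 Further Related Work

Our algorithm follows the reduction of Gordon, Greenwald and Marks [13] and the optimistic analysis of Syrgkanis et al. [22]. Combining a log barrier with multiplicative stability is due to [3, 4]. Horizon-independent external regret is now known in normal-form games [1, 16]. Second-order regret bounds [11] give an error proportional to the stakes plus an additive term of order $1/(\epsilon T)$. Replacing that term by a stretched exponential is what makes Theorem 1.1(b) possible.

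Our weighting rule is in the spirit of width-independent packing algorithms [12]. Zhang, Lerer and Brown [26] weight the rounds of regret minimization adaptively, with additive guarantees. Wu, Xu and Yao [24] show that standard no-regret algorithms can be exponentially slow to eliminate iteratively dominated actions.

Marchesi and Gatti [17] introduced trembling-hand perfection for EFCE and approached it through the ellipsoid method. Iterative methods for refinements have been developed for two-player zero-sum games [5, 9]. Our trembles follow the perturbation that Miltersen and Sørensen [18] use for quasi-perfect equilibrium, which differs from the model of [17]. Morrill et al. [19] obtain additive guarantees at information sets that a player avoids by their own choice.

## 2 Preliminaries

**Conventions.** The notation $O(\cdot)$ hides universal constants. Logarithms are natural and act on vectors coordinatewise.

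### 2.1 Extensive-Form Games

Games are finite, have perfect recall, and have payoffs $u_i(z)\in[0,1]$ at the leaves $z$. Every player moves somewhere. An information set $j$ has action set $\mathcal A_j$, and a *sequence* is a pair $\sigma=(j,a)$ with $a\in\mathcal A_j$. A player's information sets and sequences are ordered by precedence $\preceq$. We write $\sigma_i(z)$ for player $i$'s last sequence before $z$.

Let $\Sigma_j$ be the set of sequences at $j$ and at its descendants. The polytope $\mathcal Q_j\subseteq\mathbb R_{\ge0}^{\Sigma_j}$ consists of the vectors that have total mass one at $j$ and, at each later information set, total mass equal to that of its parent sequence. Its vertices form the set $\Pi_j$ of deterministic *plans* starting at $j$. The *behavior probability* of a sequence is its mass divided by the total mass at its information set.

### 2.2 Trembles

In $\Gamma_\tau$, every information set carries an independent coin, which shows "absent" with probability $\tau$, and an independent uniformly random action. A player *arrives* at the first of their information sets on the path of play whose coin does not show "absent". Before that, the random actions are played for them and they receive no recommendations. Afterwards they are in control and remember where they arrived.

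A pure strategy therefore consists of one plan $\pi^{j_0}\in\Pi_{j_0}$ for each possible place of arrival $j_0$. A mixed strategy consists of points $x^{j_0}\in\mathcal Q_{j_0}$, sampled by independent draws from the behavior probabilities. If $\tau=0$, only the plans at root information sets matter, and we recover $\Gamma$.

We write $\omega$ for the coins, the random actions, and an independent outcome at every chance node. A pure profile $\pi$ and $\omega$ together determine a leaf. The mediator draws $\pi\sim\mu$ independently of $\omega$.

### 2.3 Relative Extensive-Form Correlated Equilibrium

A *trigger deviation* consists of a place of arrival $j_0$, a sequence $\sigma=(j,a)\in\Sigma_{j_0}$, and a continuation $q\in\Pi_j$. It *fires* when the player has arrived at $j_0$, reaches $j$ obediently, and is told to play $a$. The player then switches to $q$. As in [2, 8], it acts on $\mathcal Q_{j_0}$ by the linear self-map
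$$\phi_{\sigma\to q}(x)[\rho]=x[\rho]\,\mathbb 1\{\rho\not\succeq\sigma\}+x[\sigma]\,q[\rho]\,\mathbb 1\{\rho\in\Sigma_j\},$$
which we also use for $q\in\mathcal Q_j$. Let $\Delta(\pi,\omega)$ be the player's payoff with the deviation minus the payoff without it.

**Definition 2.1.** A distribution $\mu$ over pure profiles is a *relative $\epsilon$-EFCE* if (1) holds for every trigger deviation of every player.

Since $\Delta^-\le1$, such a distribution is an $\epsilon$-EFCE in the usual sense. Inequality (1) also extends, with the same $\epsilon$, to a player who acts on the first of several triggers to fire. Indeed, incomparable triggers fire on disjoint events, so both sides of (1) add.

**An illustrative example.** An entrant chooses Out, with payoffs $(1/2,1)$, or In. After In, an incumbent chooses Fight, with payoffs $(0,0)$, or Yield, with payoffs $(1,1/2)$. Put probability $0.99$ on (Out, Fight) and $0.01$ on (In, Yield). This is an exact EFCE of $\Gamma$, and it reaches every information set. Yet it rests on an empty threat, because the recommendation Fight is never delivered. Optimality conditional on each information set is thus not enough to make threats credible. Trembles that the mediator cannot anticipate remove this threat, by Theorem 1.2.

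## 3 Relative Phi-Regret Minimization with Optimism

Our template has three ingredients.

- A finite set $\mathcal F$ of *features*, which are functions from mixed profiles to $[0,1]$. It contains the zero function $f_0$.
- For each player, a nonempty finite index set $E_i$ and a *regret vector* $r_i(x)$ with coordinates $r_e(x)=\sum_{f\in\mathcal F}c_{ef}f(x)$ for $e\in E_i$. Only player $i$ needs to know these coefficients.
- For each player, a *deviation cone* $C_i$. This is the intersection of $\mathbb R^{E_i}_{\ge0}$ with a subspace that contains a positive vector.

Let $M$ be an upper bound on both $|\mathcal F|$ and $\sum_i|E_i|$.

**Definition 3.1.** Maps $k_i\mapsto x_i(k_i)$ from positive vectors of $C_i$ to strategies are *$G$-stable responses*, for $G\ge1$, if the following hold.

1. $\langle r_i(x_i(k_i),x_{-i}),k_i\rangle=0$ for all $x_{-i}$.
2. $f(x(k))\le e^{G\kappa}f(x(k'))$ for all $f\in\mathcal F$ whenever $\|\log k-\log k'\|_\infty\le\kappa$.

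**Algorithm 1.** The parameters are $\eta\ge2$ and $\gamma,\zeta\in(0,1]$. Start with $V_f^0=1$ and $Y^0=g^0=0$. Throughout, put
$$W_e^t=V_{f_0}^t+\sum_f|c_{ef}|\,V_f^t .$$
In round $t=1,2,\dots$:

1. Player $i$ plays $x_i^t=x_i(k_i^t)$, where
$$k_i^t=\arg\max_{k\in C_i}\Big\{\langle Y_i^{t-1}+g_i^{t-1},k\rangle+\sum_{e\in E_i}\log k_e+\log\big(1-\langle W_i^{t-1},k\rangle\big)\Big\}.$$
2. The round receives the weight
$$\alpha_t=\gamma\Big/\sum_{f\in\mathcal F}\frac{f(x^t)+\zeta}{V_f^{t-1}} .$$
3. Set $g^t=\eta\alpha_t\,r(x^t)$, $Y^t=Y^{t-1}+g^t$, and $V_f^t=V_f^{t-1}+\alpha_t(f(x^t)+\zeta)$.

Stop at the first $T$ with $\sum_{t\le T}\alpha_t\ge1/\zeta$.

The *weighted distribution of play* $\mu$ picks round $t$ with probability proportional to $\alpha_t$ and samples from $x^t$. We write $f(\mu)$ and $r(\mu)$ for the corresponding averages. The first lemma shows that reaching total weight $1/\zeta$ takes a number of rounds logarithmic in $1/\zeta$.

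**Lemma 3.2.** *Let $\Lambda=\log(6/\zeta)$. For any sequence of play, $\alpha_tf(x^t)\le\gamma V_f^{t-1}$ and $V_f^t\le(1+\gamma)V_f^{t-1}$. Moreover, $V_f^T\le e^\Lambda$ and $T\le2M\Lambda/\gamma$.*

**Theorem 3.3.** *Suppose all players run Algorithm 1 with $G$-stable responses and $\gamma=1/(24nG\eta)$. Then $T\le48nGM\eta\Lambda$, and for every player $i$ and every $k\in C_i$,*
$$\langle r_i(\mu),k\rangle\le\frac{4M\log(6\eta/\zeta)}{\eta}\sum_{e\in E_i}k_e\Big(2\zeta+\sum_f|c_{ef}|\big(f(\mu)+2\zeta\big)\Big).\tag{2}$$
*With $\gamma=1/(6\eta^2)$, any one player obtains (2) against arbitrary opponents, and $T\le12M\eta^2\Lambda$.*

The proofs are in Appendix A.1.

**Remark 3.4.** Against arbitrary opponents, the weights must adapt to the play. Suppose they are fixed in advance and the learner has two actions. An opponent can make both actions worthless except in the heaviest round, and there reward the action the learner is less likely to play. Some deviation then has $\mathbb E\Delta^+\ge1/(2T)$ and $\mathbb E\Delta^-=0$.

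## 4 Convergence to Relative EFCE

To apply the template we need features that express the stakes of every trigger deviation, and stable responses. The omitted proofs are in Appendix A.2.

### 4.1 Constructing the Features and the Deviation Cones

For an information set $j_0$ of player $i$ and leaves $z,z'$ below it, define
$$f_{j_0,z,z'}(\pi)=\Pr_\omega\big[\,i\text{ arrives at }j_0,\ \text{play ends at }z,\ \text{and }(\pi_{-i},\omega)\text{ allows }z'\,\big].$$
Here "allows" means that every move on the path to $z'$ that is not under $i$'s control agrees with $(\pi_{-i},\omega)$. Extend these functions to mixed profiles by taking expectations. Together with $f_0$, they form $\mathcal F$. They do not depend on the payoffs.

The coordinates of $E_i$ are the triples $e=(j_0,\sigma,\rho)$ with $\sigma=(j,a)\in\Sigma_{j_0}$ and $\rho\in\Sigma_j$. We set
$$c_{ef}=u_i(z')-u_i(z)\quad\text{if } f=f_{j_0,z,z'},\ \ \sigma_i(z)\succeq\sigma,\ \ \sigma_i(z')=\rho,$$
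and $c_{ef}=0$ otherwise. We may take $M=HN^2$. The cone $C_i$ consists of the vectors in which each block $(j_0,\sigma,\cdot)$ is a nonnegative multiple of a point of $\mathcal Q_j$.

**Lemma 4.1.** *Let $k\in C_i$ equal $q\in\Pi_j$ on the block $(j_0,\sigma,\cdot)$ and vanish elsewhere. For this trigger deviation and every distribution $\mu$,*
$$\mathbb E_\mu\Delta=\langle r_i(\mu),k\rangle,\qquad \mathbb E_\mu|\Delta|=\sum_ek_e\sum_f|c_{ef}|f(\mu).$$
*Each $f(x)$ is a polynomial in the behavior probabilities with nonnegative coefficients and degree at most $2H$, and can be evaluated in polynomial time. For a pure profile $\pi$, either $f(\pi)=0$ or $f(\pi)\ge\nu^4$.*

### 4.2 Stability of the Fixed Points

Fix a positive $k\in C_i$ and a place of arrival $j_0$. Write the corresponding blocks as $k_\sigma=\lambda_\sigma q_\sigma$. The response $x^{j_0}\in\mathcal Q_{j_0}$ is the solution of
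$$\sum_{\sigma\in\Sigma_{j_0}}\lambda_\sigma\big(\phi_{\sigma\to q_\sigma}(x)-x\big)=0.\tag{3}$$
The next lemma is the stability theorem of [2], with an explicit constant and without a smallness assumption. We include a short proof.

**Lemma 4.2.** *Equation (3) has a unique solution $x(k)\in\mathcal Q_{j_0}$. It is positive, and*
$$\|\log x(k)-\log x(k')\|_\infty\le2AH\,\|\log k-\log k'\|_\infty .$$

**Corollary 4.3.** *These responses are $G$-stable with $G=8AH^2$.*

### 4.3 Completing the Proof

Choose $\eta=O\big(M\epsilon^{-1}\log\frac{2M}{\epsilon\zeta}\big)$ so that the leading factor in (2) is at most $\epsilon/10$. The vector $k$ in Lemma 4.1 satisfies $\sum_ek_e\le N$ and $\sum_ek_e\sum_f|c_{ef}|\le N^2$. Hence Theorem 3.3 gives, for every trigger deviation,
$$\mathbb E_\mu\Delta\le\frac{\epsilon}{10}\big(\mathbb E_\mu|\Delta|+4N^2\zeta\big),\qquad T=O\Big(\frac{nGM^2}{\epsilon}\log^2\frac{2M}{\epsilon\zeta}\Big).\tag{4}$$
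Taking $\zeta=\delta/N^2$ and rearranging proves Theorem 1.1(a).

For part (b), we find a wide gap among the values $f(\mu)$ and discard the profiles that activate any feature below the gap.

**Lemma 4.4.** *Let $\theta=\epsilon\delta\nu^5/(20M)$ and $\zeta=\theta^{M+2}$, and suppose $\mu$ satisfies (4). There is $s\in\{1,\dots,M+1\}$ such that no $f(\mu)$ lies in $(\theta^{s+1},\theta^s]$. The event*
$$\mathcal G=\{\pi:\ f(\pi)=0\text{ for every }f\text{ with }f(\mu)\le\theta^{s+1}\}$$
*has probability at least $1-\delta$, and $\mu(\cdot\mid\mathcal G)$ is a relative $\epsilon$-EFCE.*

Here $\log(1/\zeta)=O\big(M\log\frac{2N}{\epsilon\delta\nu}\big)$. Substituting into (4) proves Theorem 1.1(b). The conditioned distribution can be sampled by rejection.

## 5 Rationality off the Path of Play

### 5.1 Consequences of Relative Accuracy

Call an *environment* for $j$ an assignment of actions to the chance nodes and to the other players' information sets under which the owner of $j$ can reach it. An action $a$ at $j$ is *ex post weakly dominated* if some $q\in\Pi_j$ has the following property. Compared with each plan in $\Pi_j$ that starts with $a$, the plan $q$ does at least as well in every environment and strictly better in some environment. In a simultaneous-move game without chance, this is ordinary weak dominance by a pure action.

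With this definition, Theorem 1.2 is proved in Appendix A.3. The number of rounds in Theorem 1.1(b) is polylogarithmic in $1/\tau$, $1/\delta$ and the inverse payoff gaps. So after a number of rounds polynomial in the binary size of the game, conclusions 2 and 3 hold for the distribution of play itself, except with exponentially small probability.

### 5.2 A Lower Bound for Behavioral Deviations

In $\Gamma_\tau$, a player never obtains a new recommendation after disobeying an earlier one. *Behavioral deviations* [19] remove this restriction. The regret minimizer of [19] for them has exponential dependence on depth, and Zhang and Sandholm [25] ask whether the associated equilibria can be learned in polynomial time.

Consider a path of $D$ information sets, each with actions $0$, $1$ and *pass*. Playing $b\in\{0,1\}$ at the $k$-th ends the game with payoff $\ell^t[k,b]\in[0,1]$, chosen by an adversary. Passing to the end pays $0$. In each round the learner chooses a distribution over full plans $\pi\in\{0,1,\text{pass}\}^D$. Let $U_k^t(\pi)$ be the payoff from following $\pi$ starting at $k$. The *average counterfactual behavioral regret* is
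$$\max_{k,\phi}\ \frac1T\sum_{t=1}^T\mathbb E\big[U^t_k(\phi(\pi))-U^t_k(\pi)\big],$$
where the action of $\phi(\pi)$ at each $k'$ may depend only on $\pi_1,\dots,\pi_{k'}$.

**Theorem 5.1.** *For infinitely many $D$, every learner that guarantees average counterfactual behavioral regret at most $D^{-2}$ needs $\exp(D^{\Omega(1)})$ rounds.*

The proof, in Appendix A.4, shows that such a learner would minimize full swap regret. The theorem concerns equal weights and arbitrary opponents. It does not rule out dynamics designed for self-play, or adaptive weights.

## 6 Conclusions

We showed that uncoupled learning reaches EFCE with purely multiplicative error in a number of rounds that is polynomial in the game and nearly linear in $1/\epsilon$. This makes credible threats, the exclusion of dominated actions, and backward induction attainable by regret minimization in polynomially many rounds. The template applies to any deviation class with multiplicatively stable responses.

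Two questions remain open. One is whether the dependence on the size of the game can be made practical. The other is whether the same guarantee is possible when each player observes only their own utility vector.

## A Omitted Proofs

### A.1 Proofs from Section 3

**Proof of Lemma 3.2.** Let $\beta_f^t=\alpha_t(f(x^t)+\zeta)/V_f^{t-1}$. Then $\sum_f\beta_f^t=\gamma\le1$ and $V_f^t=(1+\beta_f^t)V_f^{t-1}$, which gives the first two claims.

If round $t$ is played, the earlier weights sum to less than $1/\zeta$. So $V_f^{t-1}\le1+2/\zeta$ and $V_f^t\le6/\zeta$. Since $\beta\le2\log(1+\beta)$ on $[0,1]$,
$$\gamma t=\sum_f\sum_{t'\le t}\beta_f^{t'}\le2\sum_f\log V_f^t\le2M\Lambda.\qquad\square$$

For positive vectors, define the metric $\operatorname{dist}(k,k')=\min\{1,\|\log k-\log k'\|_\infty\}$. We will use the elementary bound
$$|y-y'|\le\min\{1,|\log(y/y')|\}\cdot\max\{y,y'\}\qquad(y,y'>0).\tag{5}$$
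For $k\in\prod_iC_i$, let
$$F_{Y,W}(k)=\langle Y,k\rangle+\sum_e\log k_e+\sum_i\log(1-\langle W_i,k_i\rangle).$$
If $W>0$, its domain is nonempty, bounded and relatively open, and it has a unique maximizer. The function separates over players, so $k^t$ maximizes $F_{Y^{t-1}+g^{t-1},W^{t-1}}$.

**Lemma A.1.** *If $\hat k$ maximizes $F=F_{Y,W}$, then $F(k)\le F(\hat k)-\frac13\operatorname{dist}(k,\hat k)^2$ for every $k$ in the domain.*

*Proof.* Let $h$ range over the affine functions inside the logarithms, and put $y_h=\log(h(k)/h(\hat k))$. First-order optimality gives $\langle Y,k-\hat k\rangle+\sum_h(e^{y_h}-1)=0$. Therefore $F(\hat k)-F(k)=\sum_h(e^{y_h}-1-y_h)$. Finally, $e^y-1-y\ge\frac13\min\{1,y^2\}$ for all real $y$. $\square$

**Proof of Theorem 3.3.** Let $\bar k^t$ maximize $F_{Y^t,W^t}$, with value $\Psi_t$. Put $D_t=\operatorname{dist}(\bar k^{t-1},k^t)$ and $D'_t=\operatorname{dist}(k^t,\bar k^t)$.

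*Step 1: one round.* Since $W^t\ge W^{t-1}$, we have $\Psi_t\le F_{Y^t,W^{t-1}}(\bar k^t)$. Two applications of Lemma A.1 give
$$
\begin{aligned}
\Psi_t&\le\langle g^t-g^{t-1},\bar k^t\rangle+F_{Y^{t-1}+g^{t-1},W^{t-1}}(k^t)-\tfrac13D_t'^2\\
&=\langle g^t-g^{t-1},\bar k^t-k^t\rangle+\langle g^t,k^t\rangle+F_{Y^{t-1},W^{t-1}}(k^t)-\tfrac13D_t'^2\\
&\le\langle g^t-g^{t-1},\bar k^t-k^t\rangle+\Psi_{t-1}-\tfrac13(D_t^2+D_t'^2).
\end{aligned}
$$
The last line uses $\langle g^t,k^t\rangle=0$, from Definition 3.1.

*Step 2: the prediction error.* By Lemma 3.2, both $\alpha_tf(x^t)$ and $\alpha_{t-1}f(x^{t-1})$ lie in $[0,\gamma V_f^{t-1}]$, where the latter is read as $0$ for $t=1$. Hence
$$|g_e^t-g_e^{t-1}|\le\eta\gamma\,s_t\,W_e^{t-1}\tag{6}$$
always holds with $s_t=1$.

In self-play, for $t\ge2$, let $\kappa=\|\log k^t-\log k^{t-1}\|_\infty$. Between these two rounds each feature changes by a factor of at most $e^{G\kappa}$, and each $V_f$ by a factor of at most $e^\gamma$. So the weight changes by a factor of at most $e^{G\kappa+\gamma}$. By (5), inequality (6) then holds with
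$$s_t=\min\{1,2G\kappa+\gamma\}\le2G(D'_{t-1}+D_t+\gamma).$$

Also by (5), $|\bar k^t_e-k^t_e|\le D'_t(\bar k_e^t+k_e^t)$. Since $\langle W^{t-1},\bar k^t+k^t\rangle\le2n$, Step 1 yields
$$\Psi_t-\Psi_{t-1}\le2n\eta\gamma\,s_tD'_t-\tfrac13(D_t^2+D_t'^2).\tag{7}$$

*Step 3: summing.* In self-play, $n\eta\gamma=1/(24G)$. The positive term in (7) is at most $1/12$ for $t=1$. For $t\ge2$ it is at most
$$\tfrac16(D'_{t-1}+D_t+\gamma)D'_t\le\tfrac1{12}\big(D_{t-1}'^2+D_t^2+\gamma^2+3D_t'^2\big).$$
The negative terms absorb the squared distances. By Lemma 3.2,
$$\Psi_T-\Psi_0\le(1+\gamma^2T)/12\le M\Lambda .$$

Against arbitrary opponents, keep only player $i$'s terms in $F$. Then (7) holds with $n=1$ and $s_t=1$, and its right side is at most $3\eta^2\gamma^2$. Thus $\Psi_T-\Psi_0\le6\eta^2\gamma M\Lambda=M\Lambda$ again.

*Step 4: the comparator.* Take $k^*\in C_i$ with $\langle W_i^T,k^*\rangle=1$, extended by zero to the other players. Put
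$$k=(1-1/\eta)\,k^*+e^{-\Lambda}\bar k^0/\eta .$$
Then $k_e\ge e^{-\Lambda}\bar k^0_e/\eta$. Because $W^T\le e^\Lambda W^0$, every player $i'$ also has
$$1-\langle W_{i'}^T,k_{i'}\rangle\ge\big(1-\langle W_{i'}^0,\bar k_{i'}^0\rangle\big)/\eta .$$
Moreover $|Y^T_e|\le\eta W^T_e$, so $\langle Y^T,k\rangle\ge\langle Y^T,k^*\rangle-1-n$. Using $n\le M$,
$$\Psi_T\ge F_{Y^T,W^T}(k)\ge\langle Y^T,k^*\rangle-2M+\Psi_0-M\Lambda-2M\log\eta .$$
With Step 3 and $\Lambda\ge1$, this gives $\langle Y^T,k^*\rangle\le4M(\Lambda+\log\eta)$. By homogeneity,
$$\langle Y_i^T,k\rangle\le4M\log(6\eta/\zeta)\,\langle W_i^T,k\rangle\qquad\text{for all }k\in C_i.$$
Let $S=\sum_t\alpha_t\ge1/\zeta$. Then $Y^T=\eta S\,r(\mu)$ and $V_f^T\le S(f(\mu)+2\zeta)$. Dividing by $\eta S$ proves (2). The bounds on $T$ follow from Lemma 3.2. $\square$

### A.2 Proofs from Section 4

**Proof of Lemma 4.1.** Fix $(\pi,\omega)$, and let $z$ be the leaf reached by obedient play. The trigger fires exactly when $i$ arrives at $j_0$ and $\sigma_i(z)\succeq\sigma$. If it does not fire, $\Delta=0$.

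If it fires, the deviation ends at an allowed leaf $z'$ with $\sigma_i(z')\in\Sigma_j$ and $q[\sigma_i(z')]=1$. There is only one such leaf. Indeed, by perfect recall, $i$'s moves before $j$ on the way to such a leaf agree with those on the way to $z$. The leaf is therefore consistent with every move of the deviated profile. Summing over the pairs $(z,z')$ gives both identities.

For fixed $\omega$, the event defining a feature is either impossible or prescribes the actions of certain plans at no more than $2H$ information sets. Its probability under $x$ is then the product of the corresponding distinct behavior probabilities. Averaging over $\omega$ gives the claimed polynomial. It factors over chance and the players. Each player's factor is a sum over at most $(H+1)^2$ patterns of arrival on the two paths, so it can be evaluated in polynomial time.

Finally, the event depends on $\omega$ only along two paths. Any realization of the chance moves on them has probability at least $\nu^2$. If $\tau>0$, any realization of the coins and random actions on them has probability at least $(\tau/A)^{2H}\ge\nu^2$. If $\tau=0$, these play no role. $\square$

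**Proof of Lemma 4.2.** A solution exists by Brouwer's theorem, since (3) asks for a fixed point of a convex combination of self-maps of $\mathcal Q_{j_0}$. We determine it from the top down.

At an information set $j$, write $x_b=x[(j,b)]$ and $w_{ab}=k_{(j,a)}[(j,b)]$. Let $l$ be the sum of $\lambda_\sigma$ over the sequences on the path from $j_0$ to $j$, and let
$$v_b=\sum_{\sigma=(j',a'):\ j_0\preceq j'\prec j}x[\sigma]\,k_\sigma[(j,b)].$$
Coordinate $(j,b)$ of (3) reads
$$x_b\Big(l+\sum_{a\ne b}w_{ba}\Big)=v_b+\sum_{a\ne b}x_aw_{ab}.\tag{8}$$

We use the Markov chain tree theorem [20]. For an irreducible chain, the stationary probability of a state $b$ is proportional to $\mathcal T_b$, the sum over spanning trees directed toward $b$ of the product of their rates.

Let $\kappa=\|\log k-\log k'\|_\infty$. We show by induction that if $j$ is the $h$-th information set on its path from $j_0$, then $x_b$ is positive and uniquely determined, and $\log x_b$ changes by at most $2Ah\kappa$ when $k$ is replaced by $k'$.

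If $j=j_0$, then $l=0$, $v=0$ and $\sum_bx_b=1$. So $x_b=\mathcal T_b/\sum_a\mathcal T_a$ for the rates $w$. Each tree has at most $A-1$ edges, which gives the claim.

Otherwise, add a state $*$ with rate $l$ from each $b$ to $*$ and rate $v_b$ from $*$ to $b$. Give $*$ mass one. Equations (8) are the balance equations at the actions, and their sum is the balance equation at $*$. Hence $x_b=\mathcal T_b/\mathcal T_*$.

A tree directed toward $*$ has at most $A$ edges and uses no rate $v_a$. A tree directed toward $b$ uses exactly one rate $v_a$ and at most $A-1$ others. The logarithms of $l$ and $w_{ab}$ change by at most $\kappa$. By induction, $\log v_a$ changes by at most $2A(h-1)\kappa+\kappa$. The total change is at most
$$2A(h-1)\kappa+\kappa+(A-1)\kappa+A\kappa=2Ah\kappa.\qquad\square$$

**Proof of Corollary 4.3.** With all other plans fixed, player $i$'s expected payoff is an affine function $U$ of $x^{j_0}$. By Lemma 4.1 and linearity in the continuation, the block $(j_0,\sigma,\cdot)$ contributes
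$$\lambda_\sigma\big(U(\phi_{\sigma\to q_\sigma}(x^{j_0}))-U(x^{j_0})\big)$$
to $\langle r_i(x),k_i\rangle$. These terms sum to zero by (3).

A behavior probability is a coordinate of $x^{j_0}$ or a ratio of two coordinates. By Lemma 4.2, its logarithm changes by at most $4AH\kappa$. Features have nonnegative coefficients and degree at most $2H$, so $G=8AH^2$ suffices. $\square$

**Proof of Lemma 4.4.** There are at most $M$ features and $M+1$ disjoint intervals, so $s$ exists. Call $f$ *light* if $f(\mu)\le\theta^{s+1}$. Nonzero values of a feature on pure profiles are at least $\nu^4$. Therefore the discarded mass $\xi=1-\mu(\mathcal G)$ satisfies
$$\xi\le M\theta^{s+1}/\nu^4=\frac{\epsilon\delta}{20}\,\nu\theta^s\le\delta/20 .$$

Fix a trigger deviation, and write $\mathbb E'[\cdot]=\mathbb E_\mu[\,\cdot\,\mathbb 1_{\mathcal G}]$. If $\mathbb E'|\Delta|=0$, then (1) holds after conditioning.

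Otherwise, by Lemma 4.1, some feature with a nonzero coefficient for this deviation is positive somewhere on $\mathcal G$. That feature is not light, so it has $f(\mu)>\theta^s$. Its coefficient is at least $\nu$ in absolute value. Hence $B:=\mathbb E_\mu|\Delta|\ge\nu\theta^s$.

It follows that $\xi\le\epsilon B/20$ and $4N^2\zeta\le4M\theta^{s+1}\le B$. By (4) and $|\Delta|\le1$,
$$\mathbb E'\Delta\le\frac{\epsilon B}5+\xi\le\frac{\epsilon B}4,\qquad \mathbb E'|\Delta|\ge B-\xi\ge\frac{19B}{20}.$$
Thus $\mathbb E'\Delta\le\frac\epsilon3\mathbb E'|\Delta|$. This implies (1), because $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. $\square$

### A.3 Proof of Theorem 1.2

Let $\pi$ be in the support of $\mu$, and suppose $\pi^{j_0}$ prescribes $(j,a)$. Fix any environment for $j$. With positive probability, the owner of $j$ trembles toward $j_0$ and arrives there, while chance and the other players' trembles realize that environment. So the trigger $(j_0,(j,a))$ fires with positive probability under $\pi$, in each environment for $j$.

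*Part 1.* Taking $j_0=j$ shows that every information set is reached. Since $\Delta$ vanishes unless the trigger fires, (1) gives
$$\mathbb E\Delta\le\epsilon\,\mathbb E\Delta^-\le\epsilon\Pr[\text{the trigger fires}].$$

*Part 2.* Suppose $q$ dominates $a$ and some plan in the support prescribes $(j,a)$. The deviation to $q$ has $\Delta\ge0$ always. By the first paragraph, $\Delta>0$ with positive probability. This contradicts (1).

*Part 3.* We argue by induction from the leaves. Suppose the claim holds strictly below a node $j$, and some plan in the support prescribes an action $a$ at $j$ other than the backward induction action $a^*$. Consider the deviation at this trigger that switches to backward induction.

The coins below $j$ are independent of $\pi$ and of the event that the trigger fires. With conditional probability at least $1-2H\tau\ge1-g/4$, no coin shows "absent" on the two backward induction paths that follow $a$ and $a^*$. In that case the induction hypothesis shows that obedient play and the deviation follow these paths, so $\Delta\ge g$. Otherwise $\Delta\ge-1$.

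Conditional on firing, therefore, $\mathbb E\Delta^+\ge3g/4$ and $\mathbb E\Delta^-\le g/4$. This contradicts (1), since $1+\epsilon\le2$. $\square$

### A.4 Proof of Theorem 5.1

We use the following result of Daskalakis et al. [7]. For arbitrarily large $m$ there is a tree-form set of pure strategies $\mathcal X\subseteq\{0,1\}^m$ on which every learner needs $\exp(\Omega(\min\{m^{1/14},\epsilon^{-1/6}\}))$ rounds to guarantee average swap regret $\epsilon$. The learner chooses distributions over $\mathcal X$, the utilities are linear with values in $[-1,1]$ on $\mathcal X$, and swap regret is measured against all maps $\mathcal X\to\mathcal X$.

Express $\mathcal X$ in a basis of its span chosen from $\mathcal X$ with maximum volume. By Cramer's rule, we may then assume that $\mathcal X\subseteq[-1,1]^m$ and that the utility vectors $u^t$ lie in $[-1,1]^m$.

*The reduction.* Let $K=24m^4$ and $D=(K+1)Km$. Divide the path into consecutive blocks $r=0,\dots,K$. Each block has one information set for every pair $(i,s)\in[m]\times[K]$. For such an information set $k$, put
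$$v_k^t=u^t[i]-\Big(-1+\frac{2s-1}K\Big),\qquad \ell^t[k,b]=\frac{4(D-k)+2+b\,v_k^t}{4D}\in[0,1].$$
Passing at $k$ pays at most $\ell^t[k,0]$. Let $b_k=\mathbb 1\{\pi_k=1\}$, and let $\mathbb E$ average over a uniformly random round and the learner's plan in that round. Regret at most $D^{-2}$ implies
$$\mathbb E[(h-b_k)v_k]\le4/D\quad\text{for every Boolean function }h\text{ of }b_1,\dots,b_{k-1}.\tag{9}$$

*Each block improves on the previous one.* Decode block $r$ as a forecast $y^r\in[-1,1]^m$, where $y^r[i]=-1+\frac2K\sum_sb_{(r,i,s)}$. Then
$$\frac2K\sum_sb_{(r,i,s)}v_{(r,i,s)}\le\int_{-1}^{y^r[i]}(u[i]-w)\,dw=\frac{(u[i]+1)^2-(u[i]-y^r[i])^2}2,$$
with equality if the ones occupy the smallest values of $s$.

Let $h$ be any function of $y^{r-1}$ with values on the grid of possible forecasts, and encode it with sorted bits. Summing (9) over block $r$ gives
$$\mathbb E\|u-y^r\|_2^2\le\mathbb E\|u-h(y^{r-1})\|_2^2+16m/D .$$
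Put $\bar u^r=\mathbb E[u\mid y^r]$ and $c_r=\mathbb E\|\bar u^r-y^r\|_2^2$. Take $h$ to be the grid point nearest to $\bar u^{r-1}$. The decomposition of squared error into calibration and refinement, as used in [10], yields
$$\mathbb E\|u-y^r\|_2^2\le\mathbb E\|u-y^{r-1}\|_2^2-c_{r-1}+m/K^2+16m/D .$$
Squared errors lie in $[0,4m]$. Summing over $r=1,\dots,K$ therefore gives $\frac1K\sum_{r<K}c_r\le6m/K$.

*A swap regret minimizer.* In each round, sample a plan, choose $r\in\{0,\dots,K-1\}$ uniformly, and play a fixed maximizer $x$ of $\langle y^r,\cdot\rangle$ over $\mathcal X$. For every $\phi:\mathcal X\to\mathcal X$,
$$\mathbb E\langle u,\phi(x)-x\rangle\le\mathbb E\langle\bar u^r-y^r,\phi(x)-x\rangle\le2\sqrt m\,\sqrt{6m/K}=1/m .$$
By [7], $T\ge\exp(\Omega(m^{1/14}))$. Since $D=O(m^9)$, the theorem follows. $\square$
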